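# A SHORT PROOF OF THE RISK BOUND FOR A DENSE MINIMIZER IN INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary, self-contained proof is given of the bound of Podlewski and Szkutnik [Opuscula Math. 36 (2016), 671–679] on the risk of the dense minimizer of empirical risk in inverse density estimation. We keep their assumptions of boundedness, of positivity and polynomial growth of the adjoint inverse operator, and of a convergent bracketing entropy integral with a monotone integrand. Their local finite-dimensionality assumption is not needed, and the bound holds for every sample size. The proof chains along decreasing upper brackets and uses neither adaptive truncation nor peeling.

**Keywords:** inverse problem, empirical risk minimization, bracketing, chaining.

**Mathematics Subject Classification:** 62G07.

## 1. INTRODUCTION

We work in the model of Klemelä and Mammen [2, 3]. An unknown function $f$ belongs to a class $\mathcal F\subset L_2(\mathbb R^d)$, and the data $Y_1,\dots,Y_n$ are i.i.d. with density $Af$ on a measure space $(\mathcal Y,\Sigma,\mu)$. Here $A:L_2(\mathbb R^d)\to L_2(\mathcal Y,\mu)$ is linear and invertible. With $Q=(A^{-1})^*$, the empirical risk is

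$$\gamma_n(g)=-\frac2n\sum_{i=1}^n(Qg)(Y_i)+\|g\|_2^2,$$

and a dense minimizer is an estimator that minimizes $\gamma_n$, up to a given tolerance, over all of $\mathcal F$. Write $Ph=\mathbb Eh(Y_1)$ and $\nu_n(h)=n^{-1}\sum_{i=1}^nh(Y_i)-Ph$. Since $P(Qg)=\int fg$, we have

$$\gamma_n(g)=\|g-f\|_2^2-\|f\|_2^2-2\nu_n(Qg).\tag{1.1}$$

A risk bound for dense minimizers in terms of bracketing entropy was stated as Theorem 4 in [2, 3]. Podlewski and Szkutnik [7] pointed out gaps in its proof and established the bound, as their Theorem 2.1, under an additional assumption of local finite-dimensionality of $\mathcal F$. Their argument, like the original one, cuts $\mathcal F$ into shells around $f$ (peeling) and applies on each shell an exponential inequality, whose chaining proof is the long part of the work. General maximal inequalities with bracketing, such as those in [6, 8, 9], offer another route. Their proofs rest on the adaptive truncation of Bass [1] and Ossiander [6], which makes the links of the chain bounded so that Bernstein's inequality applies.

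The present proof starts from the observation that only an *upper* bound on $\nu_n(Qg-Qf)$ is required. If $Qg$ is approached from above by the running minima of its upper brackets, all links after the first are nonpositive. The upper tail of a centered sum of independent nonpositive variables is sub-Gaussian, with a parameter determined by second moments alone, so these links need no truncation. The first link ranges over a finite set, and its variance is absorbed by the term $\|g-f\|_2^2$ in (1.1), so no peeling is needed either. One elementary lemma on finite maxima handles all the links.

The ingredients are known separately. Running minima of brackets, and the summation of the resulting entropies, appear in van de Geer and Lederer [9, Section 6], where they are followed by adaptive truncation. They also appear in [7]. The one-sided sub-Gaussian bound can be found in Maurer [5]. The use of a negative quadratic term in place of localization is familiar from, e.g., Liang, Rakhlin and Sridharan [4]. What we have not found in earlier work is the use of the sign of the links to dispense with truncation.

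Section 2 contains the theorem and its complete proof. Section 3 gives the resulting rates for polynomial entropy and an example to which the theorem of [7] does not apply.

## 2. RESULTS

Let $B_2=\sup_{g\in\mathcal F}\|g\|_2\in(0,\infty)$. For each $\delta\in(0,B_2]$, fix a $\delta$-bracketing $\mathcal F_\delta$ of $\mathcal F$. This is a finite list of $N_\delta$ pairs $(g^L,g^U)$ with $\|g^U-g^L\|_2\le\delta$, such that every $g\in\mathcal F$ satisfies $g^L\le g\le g^U$ for some pair. The sets of lower and upper ends are denoted by $\mathcal F_\delta^L$ and $\mathcal F_\delta^U$. For constants $c>0$ and $a\in[0,1)$, put

$$\varphi(u)=cu^{-a}\sqrt{\log N_u},\qquad G(\delta)=\int_0^\delta\varphi(u)\,du.$$

The estimator $\hat f\in\mathcal F$ is assumed to satisfy $\gamma_n(\hat f)\le\inf_{g\in\mathcal F}\gamma_n(g)+\epsilon_n$.

Because $\gamma_n$ evaluates $Qg$ at points, the $Qg$ are regarded as functions rather than equivalence classes, and inequalities between them are meant pointwise. The operator $Q$ may be unbounded. It need only be defined on a linear space containing $\mathcal F$ and the ends of the brackets.

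**Theorem 2.1.** *Assume that:*

1. *$\|Ag\|_\infty\le B_\infty$ and $|Qg|\le B_\infty$ for all $g\in\mathcal F$.*
2. *$Qg\ge0$ whenever $g\ge0$.*
3. *$\|Q(g^U-g^L)\|_2\le c\delta^{-a}\|g^U-g^L\|_2$ for all $\delta\in(0,B_2]$, all $g^L\in\mathcal F_\delta^L$ and all $g^U\in\mathcal F_\delta^U$.*
4. *$\varphi$ is nonincreasing on $(0,B_2]$ and $G(B_2)<\infty$.*

*Then, for every $n\ge1$ and $\delta\in(0,B_2]$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\le2\epsilon_n+4\delta^2+C_1\frac{G(\delta)}{\sqrt n}+C_2\frac{G(\delta)^2}{n\delta^2},\tag{2.1}$$

*where $C_1=32\sqrt{B_\infty}/(1-2^{a-1})$ and $C_2=8B_\infty(8+c^{-2}B_2^{2a})$. In particular, if $\psi_n\in(0,B_2]$ satisfies $\psi_n^2\ge Cn^{-1/2}G(\psi_n)$ for some $C>0$, then*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\le C'(\psi_n^2+\epsilon_n),\qquad C'=4+\frac{C_1}{C}+\frac{C_2}{C^2}.\tag{2.2}$$

This contains Theorem 2.1 of [7]. Indeed, assumption 5 there, $\varrho_{den}(Q,\mathcal F_\delta)=c\delta^{-a}$, implies our assumption 3 and makes the two entropy integrals equal. Assumptions 3 and 4 there give our assumption 4, and assumption 6 is our assumption 2. Assumptions 1, 2 and 6 give our assumption 1, because $Qg^L\le Qg\le Qg^U$. Assumptions 7 and 8 of [7] and the condition $n\psi_n^{2(1+a)}\to\infty$ are not used. The same comparison shows that Theorem 4 of [2] holds as originally stated. (For $\psi_n>B_2$, the bound (2.2) is trivial, since $\|\hat f-f\|_2\le2B_2$.)

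*Proof of Theorem 2.1.* Fix $f\in\mathcal F$ and $\delta\in(0,B_2]$, and for $k\ge0$ set

$$\delta_k=2^{-k}\delta,\qquad H_k=\log N_{\delta_k},\qquad\sigma_k=\sqrt{B_\infty}\,c\,\delta_k^{1-a}.$$

By assumption 1, $Ph^2\le B_\infty\|h\|_2^2$ for every $h$.

*The chain.* For each $g\in\mathcal F$ and $k\ge0$, choose a bracket $(g_k^L,g_k^U)\in\mathcal F_{\delta_k}$ containing $g$, and define

$$m_k^g=\min\{B_\infty,Qg_0^U,\dots,Qg_k^U\}.$$

These functions decrease with $k$, and $Qg_k^L\le Qg\le m_k^g\le Qg_k^U$ by assumptions 1 and 2. Assumption 3 therefore gives

$$P(m_k^g-Qg)^2\le\sigma_k^2.\tag{2.3}$$

The links of the chain are $h_0^g=m_0^g-Qf$ and $h_k^g=m_k^g-m_{k-1}^g$ for $k\ge1$. As $g$ varies, $h_k^g$ runs through at most $\exp(H_0+\dots+H_k)$ functions. For $k\ge1$ we have $Qg-m_{k-1}^g\le h_k^g\le0$, so (2.3) yields

$$h_k^g\le0,\qquad P(h_k^g)^2\le\sigma_{k-1}^2\le4\sigma_k^2.\tag{2.4}$$

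The first link is at most $2B_\infty$ and lies between $Q(g_0^L-f_0^U)$ and $Q(g_0^U-f_0^L)$. Both $g_0^L-f_0^U$ and $g_0^U-f_0^L$ have norm at most $\|g-f\|_2+2\delta$. Hence, by assumption 3,

$$P(h_0^g)^2\le2B_\infty c^2\delta^{-2a}\big(\|g-f\|_2+2\delta\big)^2\le4B_\infty c^2\delta^{-2a}\big(\|g-f\|_2^2+4\delta^2\big).$$

With $t=(2B_\infty+16B_\infty c^2\delta^{-2a})^{-1}$, it follows that

$$th_0^g\le1,\qquad tP(h_0^g)^2\le\tfrac14\|g-f\|_2^2+\delta^2.\tag{2.5}$$

*Reduction to finite maxima.* Let

$$Z_0=\max_{g\in\mathcal F}\big[\nu_n(h_0^g)-tP(h_0^g)^2\big],\qquad Z_k=\max_{g\in\mathcal F}\nu_n(h_k^g),\quad k\ge1.$$

For any $K\ge1$, we have $Qg-Qf=\sum_{k=0}^Kh_k^g+(Qg-m_K^g)$. The last term is nonpositive, so $\nu_n(Qg-m_K^g)\le P(m_K^g-Qg)\le\sigma_K$ by (2.3). Together with (2.5), this gives

$$\nu_n(Qg-Qf)\le\tfrac14\|g-f\|_2^2+\delta^2+\sum_{k=0}^KZ_k+\sigma_K\qquad\text{for all }g\in\mathcal F.$$

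On the other hand, (1.1) and $\gamma_n(\hat f)\le\gamma_n(f)+\epsilon_n$ imply $\|\hat f-f\|_2^2\le2\nu_n(Q\hat f-Qf)+\epsilon_n$. Taking $g=\hat f$ and rearranging, we obtain

$$\|\hat f-f\|_2^2\le2\epsilon_n+4\delta^2+4\sum_{k=0}^KZ_k+4\sigma_K.\tag{2.6}$$

*Expectations.* We use Lemma 2.2, proved below. Its part (i) applies to $Z_0$ by (2.5). Since $\varphi(\delta)\le G(\delta)/\delta$ by assumption 4,

$$\mathbb EZ_0\le\frac{H_0}{nt}=2B_\infty(8+c^{-2}\delta^{2a})\frac{\varphi(\delta)^2}{n}\le\frac{C_2}{4}\,\frac{G(\delta)^2}{n\delta^2}.$$

Part (ii) applies to $Z_k$, $k\ge1$, by (2.4). As the $\sigma_k$ form a geometric sequence with ratio $2^{a-1}$,

$$\sum_{k=1}^K\mathbb EZ_k\le\frac4{\sqrt n}\sum_{k=1}^\infty\sigma_k\sum_{j=0}^k\sqrt{H_j}\le\frac{4}{(1-2^{a-1})\sqrt n}\sum_{j=0}^\infty\sigma_j\sqrt{H_j}\le\frac{C_1}{4}\,\frac{G(\delta)}{\sqrt n}.$$

The last step uses $\sigma_j\sqrt{H_j}=\sqrt{B_\infty}\,\delta_j\varphi(\delta_j)\le2\sqrt{B_\infty}\int_{\delta_{j+1}}^{\delta_j}\varphi(u)\,du$. Taking expectations in (2.6) and letting $K\to\infty$ proves (2.1). The choice $\delta=\psi_n$ gives (2.2). □

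It remains to prove the lemma, which is the standard exponential-moment bound for a finite maximum.

**Lemma 2.2.** *Let $\mathcal H\subset L_2(P)$ be a nonempty set of at most $e^H$ functions.*

(i) *If $t>0$ and $th\le1$ for all $h\in\mathcal H$, then*

$$\mathbb E\max_{h\in\mathcal H}\big[\nu_n(h)-tPh^2\big]\le\frac{H}{nt}.$$

(ii) *If $h\le0$ and $Ph^2\le\sigma^2$ for all $h\in\mathcal H$, then*

$$\mathbb E\max_{h\in\mathcal H}\nu_n(h)\le2\sigma\sqrt{H/n}.$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, we have $Pe^{th}\le\exp(tPh+t^2Ph^2)$. By independence, $X_h=\nu_n(h)-tPh^2$ satisfies $\mathbb Ee^{ntX_h}\le1$. Jensen's inequality now gives

$$\exp\Big(nt\,\mathbb E\max_hX_h\Big)\le\sum_h\mathbb Ee^{ntX_h}\le e^H,$$

which is (i). Under the assumptions of (ii), part (i) applies with *every* $t>0$. Thus $\mathbb E\max_h\nu_n(h)\le t\sigma^2+H/(nt)$, and we take the infimum over $t$. □

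## 3. FUNCTIONAL SPACES COVERED BY THE THEOREM

For classes with polynomial entropy, Theorem 2.1 yields the rate announced in [2, Remark 6].

**Proposition 3.1.** *Let assumptions 1–3 of Theorem 2.1 hold, and let $\log N_\delta\le\kappa\delta^{-b}$ on $(0,B_2]$, where $\kappa,b>0$ and $2a+b<2$. Then there is a constant $C'$ such that, for all $n$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\le C'\big(n^{-2/(2+2a+b)}+\epsilon_n\big).$$

*Proof.* By repeating brackets, we may take $N_\delta=\lfloor\exp(\kappa\delta^{-b})\rfloor$. Then assumption 4 holds, and $G(\delta)$ is at most a constant multiple of $\delta^{1-a-b/2}$. Apply (2.2) with $\psi_n=B_2n^{-1/(2+2a+b)}$. □

Assumption 8 of [7] requires constants $D$ and $r$ such that the intersection of $\mathcal F$ with any $L_2$-ball of radius $\delta<r$ can be covered by $D$ brackets of size $\delta$. The following example from biased sampling shows that this excludes a standard smoothness class to which Theorem 2.1 applies.

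**Proposition 3.2.** *Let $w$ be a measurable function on $\mathbb R$ with $0<w_0\le w\le w_1<\infty$ and $\int_0^1w=1$, and let $Af=wf$ on $L_2(\mathbb R)$. For $L>0$, let $\mathcal F$ consist of all $f\ge0$ that vanish outside $[0,1]$, are $L$-Lipschitz on $[0,1]$, and satisfy $\int wf=1$. Then*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\le C'(n^{-2/3}+\epsilon_n)$$

*for some $C'$ and all $n$, while $\mathcal F$ violates assumption 8 of* [7].

*Proof.* Every $f\in\mathcal F$ takes the value 1 somewhere, so $0\le f\le1+L$. Since $Qg=g/w$, assumptions 1–3 hold with $a=0$ and $c=1/w_0$, for any bracketings. A uniformly bounded class of $L$-Lipschitz functions on $[0,1]$ has $\delta/2$-nets in the supremum norm of log-cardinality $O(1/\delta)$ (see [10, Theorem 2.7.1]). Adding $\pm\delta/2$ on $[0,1]$ to the elements of such a net produces a $\delta$-bracketing. Proposition 3.1 therefore applies with $b=1$.

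Given $m$, choose Lipschitz functions $\phi_1,\dots,\phi_m$ with disjoint supports in $[0,1]$, such that $\int w\phi_j=0$ and $\|\phi_j\|_2=1$. For all small $\delta$, the functions $\mathbf 1_{[0,1]}+\frac34\delta\phi_j$ belong to $\mathcal F$ and to the ball of radius $\delta$ around $\mathbf 1_{[0,1]}$. Their mutual distances equal $\frac34\sqrt2\,\delta>\delta$, so no bracket of size $\delta$ contains two of them. Assumption 8 would thus force $D\ge m$ for every $m$. □

Positivity of $Q$ remains a substantial restriction here, as it is in [2, 3, 7]. It is what carries the brackets of $\mathcal F$ over to the sample space, and we make no claim for operators that lack it.
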